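# Complexity of Almost Faithful Neural Networks with One Input and a Fixed Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity $\mathrm{tr}\,GQ^{-1}$, which governs the learning curves of a network, equals the number of parameters when the network can represent the true distribution. We ask whether this equality is recovered when hidden units are added and the approximation error tends to zero. We treat likelihood training of networks with one input and $h$ hidden units of a common fixed gain. The target is a positive mixture of such units, and the input and mixing densities satisfy Szegő's condition on compact intervals.

For sigmoid units the answer is no. The error vanishes exponentially, but the excess of the complexity over the number of parameters tends to a positive constant, given by the Eisenstein series $E_2$. For Gaussian radial basis units the answer is yes, and the excess is asymptotic to an explicit multiple of $h^{-2}$. In both cases the excess is asymptotically the same function of the ratio of successive approximation errors.

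## 1 INTRODUCTION

Murata, Yoshizawa and Amari [1993] showed that the predictive loss and the training loss of a network are separated by a term proportional to $\mathrm{tr}\,GQ^{-1}$, and based their criterion NIC on this complexity (see also Takeuchi [1976], Moody [1992]). Their theory allows the model to be unfaithful, that is, unable to represent the truth. A common defence of the simpler AIC (Akaike [1974]) is that the trace is close to the number of parameters once the model is good (see Burnham and Anderson [2002]). We test this along a hierarchy of networks that become arbitrarily good without ever becoming faithful.

Degrees of freedom can exceed the dimension in nonconvex models (Janson et al. [2015]), and the trace has been measured on trained networks (Thomas et al. [2020], Naganuma et al. [2026]). The closest mathematical work concerns rational approximation on the circle, where error asymptotics and eventual uniqueness of the optimum are known (Baratchart et al. [2001a, 2001b], Baratchart and Yattselev [2009]). We borrow its use of orthogonal polynomials with varying weights. To our knowledge, the limiting spectrum of $GQ^{-1}$ and the complexity formulas below are new.

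## 2 STATEMENT OF THE PROBLEM

The following assumptions hold throughout. Let $I$ and $J$ be compact intervals, and let the input $x$ have a density $r$ on $I$. The network is

$$f(x,\theta)=\sum_{i=1}^h c_iK(x,s_i),\qquad K(x,s)=\varphi(\lambda(x-s)). \tag{1}$$

Its $2h$ parameters $\theta=(c_i,s_i)$ are unconstrained, and the gain $\lambda>0$ is fixed. The unit is either the sigmoid $\varphi(y)=1/(1+e^{-y})$ or the Gaussian $\varphi(y)=e^{-y^2/2}$.

The output has density $\exp(yf-\psi(f))$ with respect to a fixed measure, where $\psi$ is finite on $\mathbf R$ and $\psi''>0$. This covers squared-error regression with known Gaussian noise, cross-entropy classification and Poisson regression. The true output law is obtained by replacing $f$ with

$$g(x)=\int_JK(x,s)\,d\mu(s),$$

where $\mu$ is a finite positive measure with a density. We assume that $r$ and the density of $\mu$ satisfy *Szegő's condition*: the logarithm of each is integrable against the arcsine law of its interval. Positive continuous densities qualify.

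Let $d=\psi(f)-yf$ be the pointwise loss, let $L=\mathrm E\,d$, and let $\theta^*$ be any global minimizer of $L$. At $\theta^*$ put

$$G=\mathrm E[\nabla d\,\nabla d^{\mathrm T}],\qquad Q=\mathrm E[\nabla\nabla d],\qquad m_h^*=\mathrm{tr}\,GQ^{-1}.$$

Write $D_h$ for the Kullback-Leibler divergence between the truth and this optimal network, and set

$$\rho_h=(D_{h+1}/D_h)^{1/2}.$$

Our problem is to find $m_h^*-2h$ as $h\to\infty$.

We first locate $\theta^*$. For a multiset $\Sigma$ of $n$ thresholds, let $\mathcal V(\Sigma)$ be the span of $K(\cdot,s)$, $s\in\Sigma$, with derivatives in $s$ at repeated points. Define $\mathcal W(X)$ likewise from $K(x,\cdot)$, $x\in X$. Up to positive factors and changes of variable, these are spaces of rational functions or of exponential sums. They therefore have the classical Chebyshev property:

**(T)** The dimension is $n$, and a nonzero member has at most $n-1$ real zeros, counted with multiplicity. Hence any $n-1$ zeros can be prescribed, and the resulting function has no others.

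Put $\varepsilon=g-f$. Define $w>0$ by $\psi'(g)-\psi'(f)=w\varepsilon$, with $w=\psi''(g)$ where $\varepsilon=0$, and set

$$U(s)=\int \varepsilon(x)K(x,s)\,w(x)r(x)\,dx .$$

The next lemma adapts a classical zero-counting argument (see Braess [1986]) to our loss.

**Lemma 1** *A global minimizer exists. At every global minimizer, the $c_i$ are positive and the $s_i$ are distinct interior points of $J$. Moreover $U(s_i)=U'(s_i)=0<U''(s_i)$, and $\varepsilon$ has exactly $2h$ distinct zeros, all in $I$.*

*Proof.* Take $M$ with $J\subset(-M,M)$. Restrict the thresholds to $[-M,M]$, but allow them to merge. Thus $f(x)=\Lambda K(x,\cdot)$, where

$$\Lambda\chi=\sum_i\sum_{k<n_i}c_{ik}\chi^{(k)}(s_i),\qquad \sum_i n_i\le h,\qquad c_i:=c_{i,n_i-1}\neq0 .$$

The divided differences of $K$ form a basis that depends continuously on the thresholds, and $L\to\infty$ as $\int|f|r\to\infty$. So $L$ has a minimizer in this class. The first variation of $L$ along $\delta\Lambda$ is $-\delta\Lambda(U)$.

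Let $\bar n_i=n_i+1$ if $s_i$ is interior to $J$ and $n_i$ is odd, and let $\bar n_i=n_i$ otherwise. Put $N=\sum\bar n_i$. If $\varepsilon$ vanishes on a set $X$, then $\mu-\Lambda$ annihilates $\mathcal W(X)$. If $|X|=N+1$, this space contains a function $\chi$ whose only zeros are the $s_i$, with orders $\bar n_i$. It has one sign on $J$, so $\mu\chi\ne0=\Lambda\chi$, a contradiction. Hence $\varepsilon$ has at most $N$ zeros.

If $U$ has $k$ zeros, counted with multiplicity, then $\varepsilon$ is orthogonal to a $k$-dimensional space $\mathcal V(\Sigma)$. By (T) it changes sign at least $k$ times in $I$. So $U$ also has at most $N$ zeros. In particular $\sum n_i=h$, since otherwise an additional unit would lower $L$.

By stationarity, $U$ vanishes at $s_i$ to order at least $n_i$, and to order at least $n_i+1$ if $|s_i|<M$. Comparison with $N$ shows that each $s_i$ either equals $\pm M$, or is interior to $J$ with $n_i$ odd. It also shows that the orders are exactly $\bar n_i$, that $U$ has no other zeros, and that the zero set $X$ of $\varepsilon$ consists of $N$ points of $I$. Since $\mu U=\int\varepsilon^2wr>0$, we have $U\ge0$ on $[-M,M]$.

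Suppose $s_i\neq M$. Choose $\chi\in\mathcal W(X)$, nonnegative on $[-M,M]$, with the same zeros as $U$ except that the order at $s_i$ is $n_i-1$. Then $0<\mu\chi=c_i\chi^{(n_i-1)}(s_i)$, so $c_i>0$. If $s_i=-M$, moving it to the right changes $L$ at the rate $-c_iU^{(n_i)}(s_i)<0$, which is impossible. Reflection excludes $s_i=M$.

If $n_i\ge3$, move two copies of $s_i$ to $s_i\pm\delta$, and replace the two highest derivatives by the corresponding symmetrized divided differences. This adds

$$\delta^2\{a\chi^{(n_i+1)}(s_i)+b\chi^{(n_i)}(s_i)\}+O(\delta^4),\qquad a>0,$$

to $\Lambda\chi$. It lowers $L$, because $U^{(n_i)}(s_i)=0<U^{(n_i+1)}(s_i)$. Hence every $n_i=1$.

Every minimizer thus has the stated form, and the minimum value does not depend on $M$. Since $M$ is arbitrary, the lemma follows. ∎

## 3 THE RESIDUAL OF THE OPTIMAL NETWORK

Define

$$F=\int\nabla f\,\nabla f^{\mathrm T}\,wr\,dx,\qquad C=\int\varepsilon\,\nabla\nabla f\;wr\,dx .$$

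By (T), $F$ is positive definite. By Lemma 1, $C$ is diagonal, and its only nonzero entries are $c_iU''(s_i)>0$, at the thresholds. Let $\kappa_1\ge\dots\ge\kappa_{2h}\ge0$ be the eigenvalues of $F^{-1}C$.

**Lemma 2** *We have $\sup_I|\varepsilon|=O(e^{-ch})$ for some $c>0$, and $D_h\sim\frac12\int\varepsilon^2wr$. If $\limsup\kappa_1<1$, then $Q$ is positive definite for large $h$, and the eigenvalues of $GQ^{-1}$ are $(1+O(e^{-ch}))/(1-\kappa_j)$, uniformly in $j$.*

*Proof.* The $c_i$ are positive and $f=g$ somewhere in $I$, so $\sum c_i$ is bounded. Thus $\varepsilon$ is analytic and uniformly bounded in a fixed simply connected neighborhood of $I$. Mapping this neighborhood to a disc and dividing by the Blaschke product of the $2h$ zeros gives the first claim. Taylor's formula gives the second.

The matrices $G$ and $Q+C$ are obtained from $F$ by replacing $w$ with $\psi''(g)+w^2\varepsilon^2$ and with $\psi''(f)$, respectively. Both weights equal $w(1+O(e^{-ch}))$. The last claim follows from the minimax principle. ∎

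Next we put the kernel in the form $K(x,s)=\alpha_1(x)\alpha_2(s)k(z,u)$, with positive smooth factors $\alpha_1,\alpha_2$. In the table, $x_0$ and $s_0$ are the midpoints of $I$ and $J$.

| Unit | $z$ | $u$ | $k(z,u)$ |
|---|---|---|---|
| sigmoid | $e^{\lambda x}$ | $-e^{\lambda s}$ | $1/(z-u)$ |
| Gaussian | $\lambda(x-x_0)$ | $\lambda(s-s_0)$ | $e^{zu}$ |

Let $I'$ and $J'$ be the images of $I$ and $J$. Divide $f,g,\varepsilon$ by $\alpha_1$, divide $U$ by $\alpha_2$, and absorb $\alpha_2$ into $\mu$ and the $c_i$. We keep the same letters. Let $\nu$ be the image of $\alpha_1^2wr\,dx$, and put $\mu_h=\sum c_i\delta_{u_i}$.

A change of parameters at a stationary point does not alter the $\kappa_j$. The density of $\nu$ is a fixed Szegő density times a factor that tends uniformly to one.

For multisets $X,\Sigma$ of equal size, define the interpolation remainder

$$R_{X,\Sigma}(z,u)=\frac{\det k(X\cup\{z\},\,\Sigma\cup\{u\})}{\det k(X,\Sigma)},$$

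taking limits at repeated points. It vanishes for $z\in X$ and for $u\in\Sigma$. The difference $k-R_{X,\Sigma}$ lies in $\mathcal V(\Sigma)$ as a function of $z$, and in $\mathcal W(X)$ as a function of $u$.

For the optimal network, let $X=\{z_1,\dots,z_{2h}\}$ be the zeros of $\varepsilon$, and let $\Sigma$ contain each $u_i$ twice. Put

$$v(z)=\prod_{j=1}^{2h}(z-z_j),\qquad q(u)=\prod_{i=1}^h(u-u_i).$$

The measure $\mu-\mu_h$ annihilates $\mathcal W(X)$, and $\varepsilon\perp\mathcal V(\Sigma)$ in $L^2(\nu)$. Therefore

$$\varepsilon(z)=\int R_{X,\Sigma}(z,u)\,d\mu(u),\qquad U(u)=\int R_{X,\Sigma}(z,u)\,\varepsilon(z)\,d\nu(z). \tag{2}$$

We need one asymptotic tool for each kernel. The first is a form of Szegő's theorem for varying weights. It is known (see de la Calle Ysern and López Lagomasino [1998], Stahl [2000]), and we prove the version that we use. It transfers to any interval by an affine map.

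**Lemma 3** *Let $\omega$ be a Szegő density on $[-1,1]$, and let $b_n$ converge uniformly to a positive continuous function. Let $\Omega_n$ be a polynomial of degree $2n$, positive on $[-1,1]$, whose zeros $y_j$ lie in a fixed real compact set disjoint from $[-1,1]$. Let $p_0,p_1,\dots$ be orthonormal for $d\omega_n=b_n\omega\,dz/\Omega_n$, and write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$. Then the following hold as $n\to\infty$.*

*(a) For continuous $\eta$ and fixed integers $k,l$,*
$$\int\eta\,p_{n-k}p_{n-l}\,d\omega_n\to\frac1\pi\int_0^\pi\eta(\cos\vartheta)\cos((k-l)\vartheta)\,d\vartheta .$$
*The matrices indexed by $1\le k,l\le n$ converge strongly on $\ell^2$.*

*(b) The vector $(p_{n-k}(z)/p_n(z))_{1\le k\le n}$ tends to $(\zeta^k)_{k\ge1}$ in $\ell^2$, locally uniformly off $[-1,1]$.*

*(c) If $\Gamma$ is the Green function of $\overline{\mathbf C}\setminus[-1,1]$, then $\log|p_n^2/\Omega_n|-\sum_j\Gamma(\cdot,y_j)$ converges locally uniformly there.*

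*Proof.* After rescaling $\Omega_n$, we have $\Omega_n=|H|^2$ on the circle $\zeta=e^{i\vartheta}$, where $H=\prod(1-\zeta_j\zeta)$ and $\zeta_j=\zeta(y_j)$. The Blaschke product $\mathcal B=\prod(\zeta-\zeta_j)/H$ tends to zero inside the disc.

Let $O_n$ be the outer function with $|O_n|^2=\pi b_n\omega|\sin\vartheta|$ and $O_n(0)>0$. It converges in the Hardy space to an outer function $O$. Hence the unimodular function $\beta_0=\mathcal BO_n/\bar O_n$ tends weakly to zero.

Fix $k$, and put $N=n-k$ and $\beta=\zeta^{-2k}\beta_0$. The map $P\mapsto\Phi_P=\zeta^NPO_n/H$ embeds the real polynomials of degree at most $N$, with the $L^2(\omega_n)$ norm, isometrically in the Hardy space. Since $\Phi_P=\beta\bar\Phi_P$, we have $\langle\Phi_P,1+\beta\rangle=2\Phi_P(0)$. This is a positive multiple of the coefficient of $z^N$ in $P$. So the projection of $1+\beta$ on the image is a positive multiple of $\Phi_{p_N}$.

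We claim that the distance from $1+\beta$ to the image tends to zero. If $Y$ is a real polynomial of degree at most $2N$, then $P=2\,\mathrm{Re}(\zeta^{-N}Y)$ gives $\Phi_P=\Psi+\beta\bar\Psi$ with $\Psi=YO_n/H$. As $O$ is outer, there is a real polynomial $Y_0$ with $Y_0O$ arbitrarily close to $1$. It suffices to approximate $Y_0$ uniformly by $Y/H$.

Write $H=H_1H_2$, with $2|k|$ factors in $H_1$. Let $\mathcal B_2$ be the part of $\mathcal B$ corresponding to $H_2$. Polynomial division gives $Y_0H=Y+Y_1\mathcal B_2H_2$ with $\deg Y<2n-2|k|$. The quotient $Y_1$ is the polynomial part at infinity of $Y_0H_1\mathcal B_2(1/\zeta)$. It has bounded degree and tends to zero. Thus $Y/H=Y_0-Y_1\mathcal B_2/H_1\to Y_0$, proving the claim.

Since $\|1+\beta\|^2\to2$, it follows that

$$\zeta^np_{n-k}O_n/H-(\zeta^k+\zeta^{-k}\beta_0)/\sqrt2\to0\quad\text{in }L^2 .$$

This gives the limits in (a). For polynomial $\eta$ the matrices are banded and uniformly bounded, so they converge strongly. Uniform approximation gives the general case.

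The vector in (b) equals $a_n(z-M_n)^{-1}\mathbf e_1$, where $M_n$ is the matrix in (a) for $\eta(z)=z$, and $a_n=\int zp_np_{n-1}d\omega_n\to\frac12$. Strong convergence of the resolvents gives (b).

Finally, for $k=0$, $\Phi_{p_n}\to1/\sqrt2$ inside the disc. Since $p_n^2/\Omega_n=\Phi_{p_n}^2/(O_n^2\mathcal B)$, we obtain (c). ∎

The second tool rests on the character expansion familiar from Itzykson and Zuber [1980].

**Lemma 4** *Let $k(z,u)=e^{zu}$. Let $X=\{z_j\}$ and $\Sigma=\{u_j\}$ be any multisets of size $n$, with means $\bar z$ and $\bar u$. Uniformly while all points stay in a bounded real interval,*

$$R_{X,\Sigma}(z,u)=(1+o(1))\,\frac{\prod_j(z-z_j)(u-u_j)}{n!}\;e^{z\bar u+u\bar z-\bar z\bar u}.$$

*Proof.* Translation produces the exponential factor, so assume $\bar z=\bar u=0$. By the Cauchy-Binet formula, $\det k(X,\Sigma)$ is the product of the two Vandermonde determinants and $Z_n/\prod_{j<n}j!$, where

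$$Z_n=\sum_\tau\frac{\mathsf s_\tau(X)\,\mathsf s_\tau(\Sigma)}{\prod_{(i,j)\in\tau}(n+j-i)} .$$

Here $\tau$ runs over partitions with at most $n$ parts, and $\mathsf s_\tau$ is the Schur polynomial. Multiplying down each column shows that the denominator is at least $(n/e)^{|\tau|}$. For fixed $\tau$ it is asymptotic to $n^{|\tau|}$.

In terms of the power sums $\mathsf p_j$, Cauchy's identity reads

$$\sum_\tau\mathsf s_\tau(X)\mathsf s_\tau(\Sigma)\,y^{|\tau|}=\exp\sum_{j\ge1}\mathsf p_j(X)\mathsf p_j(\Sigma)\,y^j/j .$$

Apply it to $(X,X)$ and $(\Sigma,\Sigma)$ with $y=2e/n$. Both sums are bounded, because the first power sums are bounded. By Cauchy-Schwarz, the terms of $Z_n$ with $|\tau|>l$ total $O(2^{-l})$. We may therefore replace all denominators by $n^{|\tau|}$, with error $o(1)$, and obtain

$$Z_n=\exp\{\mathsf p_2(X)\mathsf p_2(\Sigma)/(2n^2)\}+o(1).$$

Appending $z$ and $u$ keeps the first power sums bounded and changes the exponent by $O(1/n)$. So $Z_{n+1}/Z_n\to1$. ∎

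## 4 COMPLEXITY OF LARGE NETWORKS

Both answers are expressed by the function

$$\Delta(\rho)=\sum_{j\ge1}\frac{2\rho^j}{(1-\rho^j)^2}=\frac{1-E_2(\rho)}{12},$$

where $E_2(\rho)=1-24\sum_{j\ge1}j\rho^j/(1-\rho^j)$ is the Eisenstein series of weight two.

We begin with sigmoid units. Here $I'=e^{\lambda I}$ and $J'=-e^{\lambda J}$ are disjoint. Define $\gamma>0$ by requiring that $\overline{\mathbf C}\setminus(I'\cup J')$ be conformally equivalent to the annulus $1<|\xi|<e^\gamma$. If $\Pi_I,\Pi_J$ are the monic quadratics vanishing at the ends of $I',J'$, then

$$\gamma=\pi\int_{\max J'}^{\min I'}|\Pi_I\Pi_J|^{-1/2}dz\Big/\int_{I'}|\Pi_I\Pi_J|^{-1/2}dz .$$

**Theorem 1** *For sigmoid units under the assumptions of Section 2, $D_he^{4\gamma h}$ has a finite positive limit, and $Q$ is positive definite for large $h$. For each fixed $j$, the $j$-th largest eigenvalue of $GQ^{-1}$ tends to $1+1/(2\sinh^2j\gamma)$. Moreover,*

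$$m_h^*-2h\;\longrightarrow\;\Delta(e^{-2\gamma})>0. \tag{3}$$

The limit depends only on the two intervals and the gain. The input density, the mixing density and the output law all drop out.

*Proof.* **Step 1: orthogonal polynomials.** Cauchy's determinant gives

$$R_{X,\Sigma}(z,u)=\frac{v(z)\,q(u)^2}{q(z)^2\,v(u)\,(z-u)}.$$

Also $\mathcal W(X)=\{P/v\}$ and $\mathcal V(\Sigma)=\{P/q^2\}$, with $\deg P<2h$. Hence $\mu_h/v$ is the Gauss quadrature of the positive measure $\mu/v$, and $q$ is the monic orthogonal polynomial of degree $h$ for $\mu/v$. Define

$$A=\int\frac{q^2}{v}\,d\mu,\qquad S(z)=\frac1A\int\frac{q(u)^2\,d\mu(u)}{v(u)(z-u)},\qquad d\tilde\nu=\frac{S\,d\nu}{q^4},$$

$$B=\int v^2d\tilde\nu,\qquad T(u)=\frac1B\int\frac{v(z)^2\,d\tilde\nu(z)}{z-u}.$$

Then (2) becomes

$$\varepsilon=AvS/q^2,\qquad U=ABq^2T/v. \tag{4}$$

Since $\varepsilon\perp\mathcal V(\Sigma)$, the polynomial $v$ is orthogonal to all lower degrees for $\tilde\nu$.

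Lemma 3 applies to $\mu/v$ with $n=h$, and part (a) gives $S\to|\Pi_J|^{-1/2}$ uniformly on $I'$. The lemma then applies to $\tilde\nu$, with $n=2h$ and $\Omega_n=q^4$, and gives $T\to|\Pi_I|^{-1/2}$ uniformly on $J'$.

**Step 2: the approximation error.** Let $\Gamma_I,\Gamma_J$ be the Green functions of the complements of $I',J'$. By Lemma 3(c), both

$$\log\Big|\frac{q^2}{Av}\Big|-\sum_j\Gamma_J(\cdot,z_j)\qquad\text{and}\qquad\log\Big|\frac{v^2}{Bq^4}\Big|-4\sum_i\Gamma_I(\cdot,u_i)$$

converge in the annulus. Choose $\xi$ real on the real axis off the two intervals, with $J'$ corresponding to $|\xi|=1$.

Each of these Green functions is harmonic in the annulus, vanishes on one boundary circle and has flux $2\pi$. Their means on $|\xi|=e^y$ are therefore $y$ for $\Gamma_J$ and $\gamma-y$ for $\Gamma_I$. Averaging twice the first expression plus the second shows that $\log(A^2B)+4\gamma h$ converges.

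By (4) and Lemma 3(a), $\int\varepsilon^2d\nu/(A^2B)$ has a positive limit. Lemma 2 gives the claim about $D_h$.

**Step 3: the limits of $F$ and $C$.** A parameter variation changes $f$ by $P/q^2$, where $\deg P<2h$. Comparing double poles gives $c_i\,\delta u_i=P(u_i)/q'(u_i)^2$. Let $p_k$ be orthonormal for $\tilde\nu$, so that $p_{2h}=v/\sqrt B$. By (4), the two quadratic forms are

$$F[P]=\int P^2S^{-1}d\tilde\nu,\qquad C[P]=2\int\Big(\frac{P}{p_{2h}}\Big)^2T\,d\sigma_h,\qquad \sigma_h=\sum_i\frac{A\,v(u_i)}{c_i\,q'(u_i)^2}\,\delta_{u_i}.$$

Let $\hat p_k$ be orthonormal for $\mu/v$, and let $a_h=\int u\hat p_h\hat p_{h-1}d\mu/v$. The Christoffel-Darboux formula for the Gauss weights is

$$c_i/v(u_i)=1/\{a_h\hat p_{h-1}(u_i)\hat p_h'(u_i)\}.$$

So the Cauchy transform of $\sigma_h$ is $a_h\hat p_{h-1}/\hat p_h$. By Lemma 3(a) and (b), $\sigma_h$ converges weakly to $(2\pi)^{-1}|\Pi_J|^{1/2}du$ on $J'$.

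Use the coordinates $P=\sum_{k=1}^{2h}y_kp_{2h-k}$, and extend $F$ by the identity and $C$ by zero to $\ell^2$. By Lemma 3(a), $F$ converges strongly, and it is uniformly bounded above and below. By Lemma 3(b), $C$ is an integral of uniformly convergent rank-one operators against $\sigma_h$, so it converges in trace norm. Hence $F^{-1/2}CF^{-1/2}$ converges in trace norm.

Let $\zeta$ be the variable of Lemma 3 for $I'$, and put $\chi=\sum_{k\ge1}y_k\zeta^k$. The limiting forms are

$$F_\infty[\chi]=\frac1\pi\int_{I'}|\chi|^2\Big|\frac{\Pi_J}{\Pi_I}\Big|^{1/2}dz,\qquad C_\infty[\chi]=\frac1\pi\int_{J'}|\chi|^2\Big|\frac{\Pi_J}{\Pi_I}\Big|^{1/2}dz. \tag{5}$$

**Step 4: diagonalization.** Take the branch of $\sqrt{\Pi_J}$ that is analytic off $J'$ and asymptotic to $z$. Since $\chi(\infty)=0$, the function $\Xi=\chi\sqrt{\Pi_J}$ is analytic in the annulus. It takes opposite values on the two sides of $J'$, that is, $\Xi(1/\xi)=-\Xi(\xi)$ on $|\xi|=1$.

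By the Schwarz-Christoffel formula, $|d\xi/\xi|$ is proportional to $|\Pi_I\Pi_J|^{-1/2}|dz|$. Up to a common factor, the forms (5) are therefore the means of $|\Xi|^2$ on the outer and inner circles.

Consider

$$\chi_j=(\xi^j-\xi^{-j})/\sqrt{\Pi_J},\qquad j\ge1.$$

Numerator and denominator both change sign across $J'$, and their quotient is bounded at its ends. So $\chi_j$ is bounded and analytic off $I'$, real on the real axis there, and zero at infinity. It is thus an admissible $\chi$.

The functions $\xi^j-\xi^{-j}$ are orthogonal on both circles. Their mean squares are $2\cosh2j\gamma$ on the outer circle and $2$ on the inner one.

The $\chi_j$ are also complete. Indeed, for $\chi=\zeta^k$, the function $\Xi$ is continuous on the closed annulus. Its Laurent series is a real series in the $\xi^j-\xi^{-j}$, and converges in $L^2$ on the outer circle.

The limit operator therefore has exactly the eigenvalues $1/\cosh2j\gamma$. Setting $\kappa_j=0$ for $j>2h$, trace-norm convergence gives

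$$\sum_{j\ge1}\Big|\kappa_j-\frac1{\cosh2j\gamma}\Big|\to0. \tag{6}$$

Lemma 2 now yields the eigenvalue limits, and

$$m_h^*-2h=\sum_j\frac{\kappa_j}{1-\kappa_j}+O(he^{-ch})\to\sum_{j\ge1}\frac1{\cosh2j\gamma-1}=\Delta(e^{-2\gamma}).\qquad∎$$

For squared error, the $\kappa_j$ are the principal curvatures of the model in the direction of the target, multiplied by the distance to the target. Equation (6) says that the curvatures grow exactly as fast as the distance shrinks. Radial basis networks behave differently.

**Theorem 2** *For Gaussian units under the assumptions of Section 2, $Q$ is positive definite for large $h$, and*

$$\rho_h\sim\Big(\frac{\lambda^2|I||J|}{32h}\Big)^2,\qquad m_h^*-2h\sim2\rho_h. \tag{7}$$

*Proof.* Put $n=2h$, and now let $A=\int q^2d\mu$ and $B=\int v^2d\nu$. Let $\mathcal N_k(\cdot)$ denote the least squared norm of a monic polynomial of degree $k$.

For a Szegő density on a centered interval of length $\ell$, the off-diagonal recurrence coefficients tend to $\ell/4$ and the diagonal ones to zero (Szegő [1975], Chapter XII). Thus $\mathcal N_k/\mathcal N_{k-1}\to(\ell/4)^2$, and the mean of the zeros of the $k$-th orthogonal polynomial tends to zero. More generally:

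**(Z)** If a monic polynomial of degree $k$ has squared norm $O(\mathcal N_k)$, then the mean of its zeros tends to zero.

To see this, expand it in monic orthogonal polynomials. The coefficient of index $k-1$ is $O(1)$, so the sum of its zeros differs by $O(1)$ from that of the $k$-th orthogonal polynomial.

**Step 1: the residual.** For a polynomial $P$, let $\Sigma_P$ consist of its zeros, each taken twice. Let $P$ be the orthogonal polynomial of degree $h$ for $\mu$. Then $\varepsilon=\int R_{X,\Sigma_P}\,d(\mu-\mu_h)$. For large $h$, Lemma 4 gives $R_{X,\Sigma_P}/v(z)\ge0$, so

$$\int\frac{R_{X,\Sigma}(z,u)}{v(z)}\,d\mu(u)\le\int\frac{R_{X,\Sigma_P}(z,u)}{v(z)}\,d\mu(u).$$

Let $X'$ be the zeros of the orthogonal polynomial of degree $n$ for $\nu$. Since $\|\varepsilon\|$ is the distance from $g$ to $\mathcal V(\Sigma)$ in $L^2(\nu)$,

$$\Big\|\int R_{X,\Sigma}\,d\mu\Big\|\le\Big\|\int R_{X',\Sigma}\,d\mu\Big\|.$$

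The exponential factors in Lemma 4 are bounded above and below. Hence these inequalities give $A=O(\mathcal N_h(\mu))$ and $B=O(\mathcal N_n(\nu))$. By (Z), all the means tend to zero, so the factors tend to one. The same inequalities now give

$$A\sim\mathcal N_h(\mu),\qquad B\sim\mathcal N_n(\nu).$$

From (2) we obtain, uniformly,

$$\varepsilon=(1+o(1))\frac{Av}{n!},\qquad U=(1+o(1))\frac{ABq^2}{n!^2},\qquad U''(u_i)\sim\frac{2AB\,q'(u_i)^2}{n!^2}.$$

The last relation follows by dividing the second by $(u-u_i)^2$ and letting $u\to u_i$. In particular $2D_h\sim\mathcal N_h(\mu)^2\mathcal N_n(\nu)/n!^2$, which gives the formula for $\rho_h$.

**Step 2: the inverse of $F$.** Let $\Sigma_i$ be $\Sigma$ with one copy of $u_i$ removed. Let $d_i$ be the distance from $\partial_uk(\cdot,u_i)$ to $\mathcal V(\Sigma_i)$. The diagonal entry of $F^{-1}$ at $u_i$ is $1/(c_id_i)^2$.

Interpolation at any $n-1$ points $X''\subset I'$ leaves the error $\partial_uR_{X'',\Sigma_i}(\cdot,u_i)$. The best approximation has this form, because its error changes sign $n-1$ times. Lemma 4 and (Z), used as in Step 1, give

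$$d_i^2\sim q'(u_i)^4\,\mathcal N_{n-1}(\nu)/(n-1)!^2$$

uniformly in $i$. Therefore

$$\mathrm{tr}\,F^{-1}C=\sum_i\frac{U''(u_i)}{c_id_i^2}\sim\frac{2\,\mathcal N_h(\mu)\,\mathcal N_n(\nu)}{n^2\,\mathcal N_{n-1}(\nu)}\sum_i\frac1{c_i\,q'(u_i)^2}. \tag{8}$$

**Step 3: the last sum.** A polynomial $P$ of degree below $h$ is monic of degree $h-1$ exactly when $\sum_iP(u_i)/q'(u_i)=1$. By Cauchy-Schwarz, the last sum in (8) equals $1/\mathcal N_{h-1}(\mu_h)$.

Take such a $P$ with zeros in $J'$, and let $X^-=\{z_1,\dots,z_{n-2}\}$. The function $R_{X^-,\Sigma_P}(z_n,\cdot)$ belongs to $\mathcal W(X)$. By Lemma 4 it is a nonzero constant times $(1+o(1))P^2$. Hence $\int P^2d\mu_h\sim\int P^2d\mu$, uniformly in $P$. Both minimizing polynomials have their zeros in $J'$, so $\mathcal N_{h-1}(\mu_h)\sim\mathcal N_{h-1}(\mu)$.

Substitution in (8) gives

$$\sum_j\kappa_j\sim\frac2{n^2}\Big(\frac{|I'||J'|}{16}\Big)^2\sim2\rho_h.$$

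The $\kappa_j$ are nonnegative and their sum tends to zero. Lemma 2 completes the proof. ∎

Since $\Delta(\rho)\sim2\rho$ as $\rho\to0$, the two theorems combine into one law. For either unit,

$$m_h^*-2h\;\sim\;\frac{1-E_2(\rho_h)}{12}. \tag{9}$$

Thus the excess complexity is determined by the factor by which one more unit reduces the approximation error, however small that error already is.

## 5 AN APPLICATION TO LEARNING CURVES AND MODEL SELECTION

Fix $h$, let the number $t$ of examples grow, and let the learning coefficient be negligible. The expansions of Murata et al. [1993] give the mean predictive and training losses as $L(\theta^*)\pm m_h^*/(2t)$. They give the variance of the predictive loss as $\mathrm{tr}(GQ^{-1})^2/(2t^2)$.

For sigmoid units, Theorem 1 evaluates the first coefficient. Equation (6) and Lemma 2 evaluate the second:

$$\mathrm{tr}(GQ^{-1})^2-2h\to\sum_{j\ge1}\Big(\frac1{\sinh^2j\gamma}+\frac1{4\sinh^4j\gamma}\Big).$$

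The amount that parameter counting misses can be large. Suppose $I=J$, and put $\ell=\lambda|I|+\log4$. Then $\gamma=2\pi\mathbf K(k)/\mathbf K(\sqrt{1-k^2})$, where $k=e^{-\lambda|I|}$ and $\mathbf K$ is the complete elliptic integral. For large gain, $\gamma$ equals $\pi^2/\ell$ up to an exponentially small error. The classical transformation

$$E_2(e^{-2\gamma})=\frac6\gamma-\frac{\pi^2}{\gamma^2}E_2(e^{-2\pi^2/\gamma})$$

then gives

$$\Delta(e^{-2\gamma})=\frac{\ell^2-6\ell+\pi^2}{12\pi^2}+o(1)\qquad(\lambda\to\infty).$$

For $\lambda|I|=10$, $30$ and $100$, the limiting excess is about $0.6$, $6.8$ and $82$ parameters.

On the other hand, $m^*_{h+1}-m^*_h\to2$ in both families. So AIC has the correct limiting penalty for one additional unit. For sigmoid units, it still underestimates the gap between the two learning curves.

Equation (9) also gives a way to estimate the complexity without $G$ or $Q$. Let $\hat L_h$ be the training loss of a consistent estimate of $\theta^*$ at width $h$, and put

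$$\hat\rho_h=\left(\frac{\hat L_{h+1}-\hat L_{h+2}}{\hat L_h-\hat L_{h+1}}\right)^{1/2}.$$

**Corollary 1** *For either unit under the assumptions of Section 2, $\Delta(\hat\rho_h)/(m_h^*-2h)\to1$ in probability, as first $t\to\infty$ and then $h\to\infty$.*

*Proof.* By the uniform law of large numbers near $\theta^*$, as $t\to\infty$,

$$\hat\rho_h^2\to\frac{D_{h+1}-D_{h+2}}{D_h-D_{h+1}}=\rho_h^2\,\frac{1-\rho_{h+1}^2}{1-\rho_h^2}.$$

In both families $\rho_h$ has a limit below one, so the last factor tends to one. Apply (9). ∎

In this order of limits, the NIC penalty can be computed from three training losses as $\{2h+\Delta(\hat\rho_h)\}/t$. We make no claim about widths that grow together with $t$.

## 6 CONCLUSIONS

A vanishing approximation error does not force the complexity of a network to approach its number of parameters. For one input, a fixed gain and positive mixture targets, the difference persists for sigmoid units and disappears for Gaussian units. In both cases it is given asymptotically by (9).

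Our proofs use the positivity of the target and the ordering of the real line. Trainable gains, signed targets and several inputs remain open.
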